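# Sharp constants for sparsity testing in the Gaussian vector model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a Gaussian vector with mean $\theta\in\mathbb R^n$ and known variance, and test $\|\theta\|_0\le k$ against alternatives with at most $k+\Delta$ non-zero coordinates. Carpentier and Verzelen found the minimax separation distance $\rho^*$ up to constant factors. We find it up to a factor $1+o(1)$, outside a few boundary windows. For instance, if $\sqrt n\ll k\ll\Delta$, then $\rho^{*2}\sim Ck/\log(k^2/n)$, where $C$ moves from $\pi$ to $4$ as $\log k/\log n$ moves from $1/2$ to $1$. In general the constants are the values of extremal problems for subharmonic functions. When $k=n^{\alpha+o(1)}\le n/2$ with $\alpha>1/2$, a single test attains the sharp constant for every $\Delta$.

## 1 Introduction

For the detection of a sparse signal, the boundary between possible and impossible testing is known with its exact constant. Less is known when the null hypothesis already contains a signal and the question is whether further components are needed. In that problem, the available results identify the boundary only up to constant factors.

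We remove these factors in the Gaussian vector model
$$Y_i=\theta_i+\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma$ is known. We take $\sigma=1$; in general all distances are multiplied by $\sigma$.

### 1.1 Sparsity testing and separation distances

We use the framework of Carpentier and Verzelen [6]. Order the coordinates so that $|\theta_{(1)}|\ge|\theta_{(2)}|\ge\cdots$, with $\theta_{(i)}=0$ for $i>n$. The squared Euclidean distance from $\theta$ to $\mathbb B_0[k]=\{\|\theta\|_0\le k\}$ is $D^2(\theta)=\sum_{i>k}\theta_{(i)}^2$. For $1\le\Delta\le n-k$, the risk of a test $T$ is
$$\mathcal R(T;\rho)=\sup_{\theta\in\mathbb B_0[k]}\mathbb P_\theta[T=1]+\sup_{\theta\in\mathbb B_0[k+\Delta],\ D(\theta)\ge\rho}\mathbb P_\theta[T=0].$$
For fixed $\gamma\in(0,1)$, put
$$\rho_\gamma(T;k,\Delta)=\sup\{\rho:\mathcal R(T;\rho)>\gamma\},\qquad \rho^*_\gamma[k,\Delta]=\inf_T\rho_\gamma(T;k,\Delta).$$

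Both $k$ and $\Delta$ depend on $n$. Write $L=\log(k^2/n)$ and $\ell=\log n$. We distinguish three regimes.

- **Bulk:** $L\to\infty$ and $\log_+(k/\Delta)=o(L)$.
- **Tail:** $k=n^{\alpha+o(1)}$, $\Delta=n^{\beta+o(1)}$ and $n-k=n^{1-o(1)}$, where $0<\alpha\le1$ and $0\le\beta<\alpha\vee\frac12$.
- **Dense:** $k=o(\sqrt n)$ and $\Delta/\sqrt n\to\infty$.

### 1.2 Our contribution

1. We determine $\rho_\gamma^*[k,\Delta]$ up to a factor $1+o(1)$ in all three regimes. In the first two the answer does not depend on $\gamma$, so the minimax risk drops from $1$ to $0$ at a sharp threshold.
2. For $\alpha>1/2$, adaptation to $\Delta$ costs nothing, even in the constant.

### 1.3 Related literature

**Signal detection.** Sharp results for $k=0$ are due to Ingster; see [15] and Donoho and Jin [10]. Our dense regime is a routine extension of that theory, included for completeness.

**Composite-composite testing problems and functional estimation.** The order of $\rho_\gamma^*[k,\Delta]$ was obtained in [6]. Later work gives rates for sparsity testing in regression [7] and for tolerant testing in $\ell_p$ norms [18]. Cai and Low [5] obtained a sharp constant for estimating the $\ell_1$ norm of a bounded mean. We know of no earlier sharp constant for the present problem in the bulk or tail regime.

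Our lower bounds use the duality between priors and additive statistics developed by Juditsky and Nemirovski [17] and by Polyanskiy and Wu [20]. The latter also study the dual problem by complex analysis.

**Sparsity estimation.** Cai, Jin and Low [4] estimate the proportion of non-zero means in two-point mixtures. Jin [16] uses the empirical characteristic function, and Brennan, Vinayak and Jamieson [2] estimate the proportion of effects above a given level. Chebyshev polynomials are used in the lower bound of [6] and in support size estimation [22]. We use their classical entire analogue $\cos\sqrt{w^2-a^2}$.

### 1.4 Further description of our results

We prove that $\rho_\gamma^{*2}[k,\Delta]\sim\psi^2$, with $\psi^2$ given in Table 1. The functions $\tau$ and $A$ are defined in Section 2.1, and $z_{\gamma/2}$ is the upper $\gamma/2$ quantile of $\mathcal N(0,1)$.

**Table 1.** Squared separation distances, with $b_n^2=\log(n/k)/L$.

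| Regime | Order found in [6] | Exact equivalent $\psi^2$ |
|---|---|---|
| Bulk | $\dfrac{(\Delta\wedge k)\log^2(2+k/\Delta)}{L}$ | $\dfrac{4\Delta\,\operatorname{arsinh}^2\sqrt{k/\Delta}}{\tau(b_n)^2\,L}$ |
| Tail | $\Delta\log n$ | $A(\alpha,\beta)^2\,\Delta\log n$ |
| Dense | $\sqrt n$ | $2z_{\gamma/2}\sqrt{2n}$ |

We show that $\tau(0)=1$ and $\tau(\infty)=2/\sqrt\pi$. Hence, for $\sqrt n\ll k\ll\Delta$,
$$\rho_\gamma^{*2}\sim\frac{\pi k}{\log(k^2/n)}\quad\text{if }k=n^{1/2+o(1)},\qquad \rho_\gamma^{*2}\sim\frac{4k}{\log(k^2/n)}\quad\text{if }k=n^{1-o(1)}.$$

The factor $\tau$ can be read as a gain in bandwidth. The unbiased estimator of $\sum_i\cos(s\theta_i)$ has noise of order $\sqrt n\,e^{s^2/2}$, which reaches $k$ at $s=\sqrt L$. The optimal statistic behaves near zero as if it had frequency $\tau(b_n)\sqrt L$, and $\tau(b)>1$ for every $b>0$.

### 1.5 Notation and organization of the paper

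The standard normal density and survival function are $\phi$ and $\bar\Phi$, and $Z\sim\mathcal N(0,1)$. We write $z=x+iy$ for a complex variable. Integrals over $\mathbb C$ are with respect to area. Positive constants $c,C$ do not depend on $n$, but may depend on parameters that have been fixed.

Section 2 states the results and Section 3 discusses their limits. The proofs are in the appendices.

## 2 Sparsity testing with known variance

### 2.1 Two extremal problems

The mean function $g(x)=\mathbb Ef(x+Z)$ of a statistic $f$ is entire, and bounds on the variance of $f$ are growth bounds on $g$. After rescaling, they become constraints on the subharmonic functions $\log|g|$ and $\log|g'|$. This is the origin of the following definitions.

**The bulk constant.** For $b\in[0,\infty]$, let
$$Q_b(z)=\tfrac12\big(1+y^2+\min(x^2,b^2)\big).$$
Let $U_b$ be the supremum of the subharmonic functions $u$ on $\mathbb C$ with $u\le Q_b$ on $\mathbb C$ and $u\le0$ on $\mathbb R$. Define
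$$\tau(b)=\lim_{y\downarrow0}U_b(iy)/y .$$

**The tail constant.** Let $0<\alpha\le1$ and $0<\beta<\alpha\vee\frac12$. For a subharmonic function $u$ and $\xi\in\mathbb R$, put
$$m_u(\xi)=\begin{cases}(\beta-\alpha)\vee\sup_{[|\xi|,\infty)}u&\text{if }\beta\le\alpha,\\[2pt] 0\vee\max_{[0,|\xi|]}u&\text{if }\beta>\alpha.\end{cases}$$
Call $a>0$ *feasible* if some subharmonic $u$ on $\mathbb C$ with $u(z)=u(-z)=u(\bar z)$ satisfies

- **(F1)** $\max_{[0,a]}u=0$, and $u\le\beta-\alpha$ on $[a,\infty)$;
- **(F2)** $2u(z)\le2\beta-1+|z|^2$ for all $z$;
- **(F3)** $2u(z)\le\beta+m_u(\xi)+|z-\xi|^2$ for all $z$ and all real $\xi$.

Let $A(\alpha,\beta)$ be the infimum of the feasible numbers. We also set $A(\alpha,0)=\sqrt2(1+\sqrt\alpha)$, which is the constant of exact support recovery [3].

**Proposition 1.**

(i) *The function $\tau$ is continuous and nondecreasing on $[0,\infty]$. It satisfies $\tau(0)=1$, $\tau(\infty)=2/\sqrt\pi$, and $\tau(b)>1$ for $b>0$.*

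(ii) *We have $0<A(\alpha,\beta)\le\sqrt{2(1-2\beta)_+}+\sqrt{2(\alpha-\beta)_+}$. If $\beta<\frac12$ and $\alpha\le2\beta-\frac12$, then $A(\alpha,\beta)=\sqrt{1-2\beta}$.*

### 2.2 Minimax lower bound

**Theorem 1.** *For every $\gamma\in(0,1)$, in each of the three regimes,*
$$\rho_\gamma^{*2}[k,\Delta]\ge(1-o(1))\,\psi^2 .$$

The proof shows that either two priors are indistinguishable, or an additive statistic separates the hypotheses. Below the threshold, the mean function of that statistic would contradict the extremal problem.

When $\Delta\le\sqrt k$, the support size under a product prior fluctuates by at least $\Delta$. A separate argument (Lemma 4) handles this case.

### 2.3 Minimax upper bound

#### 2.3.1 Higher Criticism statistic

We use one result of [6], namely Proposition 1 of the arXiv version. For each $\epsilon>0$ there are a constant $C_\epsilon$ and a test $T^{HC}$ of level $\epsilon$, not depending on $\Delta$, whose power is at least $1-\epsilon$ at every $\theta$ that violates
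$$\theta_{(k+q)}^2\le C_\epsilon\log\Big(2+\frac{k\vee\sqrt n}{q}\Big)\qquad\text{for all }q\ge1.\tag{1}$$
Call $\theta$ *moderate* if it satisfies (1). Summing (1) gives
$$\sum_{j\le q}\theta_{(k+j)}^2\le Cq\log\Big(2+\frac{k\vee\sqrt n}{q}\Big).\tag{2}$$
It remains to detect moderate alternatives. The next two propositions hold for any fixed $\epsilon$.

#### 2.3.2 Detecting the signal in the bulk

**Proposition 2.** *Suppose that $L\to\infty$ and that $b_n$ converges in $[0,\infty]$. For every $\varepsilon>0$ there are tests of level $o(1)$, not depending on $\Delta$, with the following property. In the bulk regime, their power tends to one uniformly over moderate $\theta\in\mathbb B_0[k+\Delta]$ with $D^2(\theta)\ge(1+\varepsilon)\psi^2$.*

#### 2.3.3 Intermediary and sparse regimes

**Proposition 3.** *Let $k=n^{\alpha+o(1)}$ with $\alpha>0$. Fix $0\le\beta<\alpha\vee\frac12$ and $t>A(\alpha,\beta)$. There are a neighbourhood $I$ of $\beta$ and tests of level $o(1)$ with the following property. Whenever $\log\Delta/\log n$ converges to a point of $I$, their power tends to one uniformly over moderate $\theta\in\mathbb B_0[k+\Delta]$ with $D^2(\theta)\ge t^2\Delta\log n$.*

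### 2.4 Combination of the tests

**Theorem 2.** *For every $\gamma\in(0,1)$, in each of the three regimes,*
$$\rho_\gamma^{*2}[k,\Delta]=(1+o(1))\,\psi^2 .$$

**Corollary 1.** *Let $k=n^{\alpha+o(1)}$ with $\frac12<\alpha\le1$ and $n-k=n^{1-o(1)}$. For every $\gamma\in(0,1)$ there are tests $T_n$ such that*
$$\max_{1\le\Delta\le n-k}\ \frac{\rho_\gamma(T_n;k,\Delta)}{\rho_\gamma^*[k,\Delta]}\longrightarrow1 .$$

## 3 Discussion

**Remaining windows.** Up to subsequences, a pair $(k,\Delta)$ not covered by Theorem 2 satisfies one of the following:

- $k\vee\Delta=n^{1/2+o(1)}$;
- $k\asymp\sqrt n$;
- $k\le n^{o(1)}$, which includes the classical case $k=0$;
- $n-k\le n^{1-c}$.

We do not treat unknown variance.

**Explicit forms.** The dependence on $\Delta/k$ in the bulk regime is explicit, and $\tau^2$ always lies in $[1,4/\pi]$. We do not have closed forms for $\tau$ and $A$ at all arguments. The tests establish attainability, and we make no claim about their performance at moderate $n$.

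## References

1. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.
2. J. Brennan, R. K. Vinayak, K. Jamieson. Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.
3. C. Butucea, M. Ndaoud, N. Stepanova, A. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.
4. T. Cai, J. Jin, M. Low. Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.*, 2007.
5. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
6. A. Carpentier, N. Verzelen. Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 2019; arXiv:1703.00167.
7. A. Carpentier, N. Verzelen. Optimal sparsity testing in linear regression model. *Bernoulli*, 2021.
8. L. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.
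9. J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1992.
10. D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
11. R. Duffin, A. Schaeffer. On some inequalities of S. Bernstein and W. Markoff for derivatives of polynomials. *Bull. Amer. Math. Soc.*, 1938.
12. K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 1953.
13. L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, 1990.
14. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.
15. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
16. J. Jin. Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Stat. Soc. B*, 2008.
17. A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
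18. L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.
19. T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.*, 1987.
20. Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
21. T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.
22. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

## Appendix A. Preliminaries

### A.1 Results from complex analysis

**(S1) Compactness** [14, Theorem 4.1.9]. Let $u_n$ be subharmonic on $\mathbb C$, locally uniformly bounded above, and not tending to $-\infty$ locally uniformly. A subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$. Along it, $\limsup\max_K(u_n-h)\le\max_K(u-h)$ for compact $K$ and continuous $h$. Continuous asymptotic upper bounds for $u_n$ on open sets pass to $u$.

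**(S2) Two constants** [21, Section 4.3]. Suppose that $u$ is subharmonic, $u\le c_0$ on the real interval $[\xi-r,\xi+r]$, and $u\le c_0+M$ on the disc $|z-\xi|\le r$, where $M\ge0$. Then $u(z)\le c_0+CM|z-\xi|/r$ on that disc. In particular, in (S1), a bound $u_n\le c_0+o(1)$ on an open real interval passes to $u$.

**(S3) Segments are not thin** [21, Theorem 3.8.3]. The value of a subharmonic function at a point equals its upper limit along any segment ending at that point.

**(S4) The $\bar\partial$ estimate** [13, Theorem 4.4.2]. For subharmonic $\varphi$, the equation $\bar\partial J=h$ has a solution with $\int|J|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\varphi}$, provided the right side is finite.

**(S5) Extension from a point** [19]. If $\varphi$ is subharmonic and $\varphi(z_0)>-\infty$, there is an entire $F$ with $F(z_0)=1$ and $\int|F|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\le Ce^{-\varphi(z_0)}$. The constant is universal.

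### A.2 Statistics and entire functions

For a real function $f$ of polynomial growth, write $g(\xi)=\mathbb Ef(\xi+Z)$ and $V(\xi)=\operatorname{Var}f(\xi+Z)$. The next lemma is a form of Bargmann's isometry [1].

**Lemma 1.** *The function $g$ is entire, and for real $\xi$,*
$$|g(z)-g(\xi)|^2\le V(\xi)e^{|z-\xi|^2},\qquad|g'(z)|^2\le V(\xi)(1+|z-\xi|^2)e^{|z-\xi|^2},\tag{3}$$
$$V(\xi)\le\frac1\pi\int|F(z)|^2e^{-|z-\xi|^2}\qquad\text{for both }F=g\text{ and }F=g'.\tag{4}$$
*Conversely, let $g$ be entire and real on $\mathbb R$, with $|g(z)|\le C(1+|x|)e^{\lambda y^2/2}$ for some $\lambda<1$. Then $g$ is the mean function of $f(x)=\mathbb Eg(x+iZ)$.*

*Proof.* The Hermite expansion of $f(\xi+\cdot)$ gives $V(\xi)=\sum_{j\ge1}g^{(j)}(\xi)^2/j!$. Cauchy–Schwarz applied to the Taylor series gives (3). The identity $\pi^{-1}\int|z|^{2j}e^{-|z|^2}=j!$ gives (4). For the converse, $\mathbb Eg(\xi+Z'+iZ)=g(\xi)$ by the mean value property, where $Z'$ is an independent copy of $Z$. ∎

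### A.3 The extremal problems

**Lemma 2.** *The function $U_b$ is subharmonic and symmetric in both axes. It satisfies $|y|\le U_b\le Q_b$, and $U_b(z)/|y|\to\tau(b)$ as $z\to0$ with $y\neq0$. Moreover $\tau(\infty)=2/\sqrt\pi$.*

*If $b<\infty$, there are $\eta>0$ and an odd holomorphic function $H_b$ on $\{|y|<\eta\}$, real on $\mathbb R$, such that*
$$U_b=|\operatorname{Im}H_b|\le\sqrt{1+b^2}\,|y|\ \text{ on this strip},\qquad H_b'\ge\tau(b)\ \text{ on }\mathbb R .$$

*Proof.* The symmetries are clear, and $|y|$ is a competitor in the definition of $U_b$.

**Case $b=\infty$.** Let $p^2=2/\pi$ and $\Omega=\{0<y<\sqrt{p^2+x^2}\}$. Define
$$U(z)=\operatorname{Im}\int_0^z\sqrt{2p^2+w^2}\,dw\qquad\text{on }\bar\Omega .$$
Set $U=Q_\infty$ above $\Omega$, and extend evenly in $y$.

On the hyperbola bounding $\Omega$ we have $\sqrt{2p^2+z^2}=y+ix$, so the gradients of the two pieces agree. Their values agree too, since $U(ip)=p^2/2+\pi p^2/4=Q_\infty(ip)$.

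The real part of a square root increases when a positive number is added to the radicand. Hence $\partial_yU=\operatorname{Re}\sqrt{2p^2+z^2}\ge y=\partial_yQ_\infty$ in $\Omega$, and $0\le U\le Q_\infty$. Off $\mathbb R$, the function $U$ is $C^1$ with Laplacian $0$ or $2$, and it vanishes on $\mathbb R$. So $U$ is subharmonic and is a competitor.

For any competitor $u$, the difference $u-U$ is subharmonic in $\Omega$, nonpositive on $\partial\Omega$, and at most $C(1+|z|^2)$. The harmonic function $-\operatorname{Re}(-iz)^{5/2}$ exceeds $c|z|^{5/2}-C$ in $\Omega$. The Phragmén–Lindelöf principle therefore gives $u\le U$. Thus $U_\infty=U$, whose slope at the origin is $\sqrt2\,p=2/\sqrt\pi$.

**Case $b<\infty$.** All competitors lie below the continuous function $Q_b\wedge U_\infty$. The upper regularization of $U_b$ is therefore a competitor, and so equals $U_b$.

On the strip $0\le y\le\sqrt{1+b^2}$ we have $U_b\le1+b^2$. The maximum principle gives $U_b\le\sqrt{1+b^2}\,y$ there. Poisson modification on small discs shows that $U_b$ is harmonic on the open set $\{y>0,\ U_b<Q_b\}$, which contains a strip $0<y<\eta$. Schwarz reflection provides $H_b$, with $H_b'(0)=\tau(b)$.

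Finally fix $s\ge0$. On $\{x\ge s\}$, replace $U_b(z)$ by $U_b(z)\vee U_b(2s-\bar z)$. The new function dominates $U_b$ and equals it on the line $x=s$, so it is subharmonic. It is a competitor because $Q_b$ is nondecreasing in $|x|$. Hence $U_b(2s+iy)\ge U_b(iy)$, which gives $H_b'(2s)\ge H_b'(0)$. ∎

**Proof of Proposition 1(i).** Lemma 2 gives the two end values. For finite $b\le b'$ we have $Q_b\le Q_{b'}\le(1+b'^2-b^2)Q_b$. This gives monotonicity, and continuity at finite $b$.

For continuity at infinity, fix $\lambda\in(0,1)$. Given $\delta>0$, take a smooth compactly supported $\chi$ with values in $[0,1]$, equal to $1$ on the unit disc, such that $|\nabla\chi|\le\delta/|z|$ and $|\nabla^2\chi|\le\delta/|z|^2$. A slowly varying function of $\log|z|$ will do. Since $U_\infty\le C(1+|z|^2)$ and $|\nabla U_\infty|\le C(1+|z|)$, the function
$$\lambda\chi U_\infty+(1-\lambda)y^2/2$$
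is subharmonic for small $\delta$. It lies below $Q_b$ for large $b$, and then $\tau(b)\ge\lambda\tau(\infty)$.

Suppose that $\tau(b)=1$ for some $b\in(0,\infty)$. By Hopf's lemma, $U_b=y$ on the component of $\{y>0,U_b<Q_b\}$ adjacent to $\mathbb R$. On the half-line $1+i(0,\infty)$ we have $y<Q_b$, so by (S3) this half-line never leaves the component. This is impossible, since $y^2/2$ is a competitor. ∎

**Proof of Proposition 1(ii).** Assume $\beta>0$. If feasible numbers tended to $0$, then (S1)–(S3) would give a limit $u$ with $0\le u(0)\le\beta-(\alpha\vee\frac12)$, which is impossible.

For $s\ge0$, consider $u(z)=h+\frac12y^2-\frac12(|x|-s)^2$, a maximum of two harmonic functions. It satisfies (F2) if $h-s^2/4\le\beta-\frac12$. It satisfies (F3) if $h\le\beta$, because $2u(z)-|z-\xi|^2\le h+u(\xi)$.

The choice $h=0$, $s^2=2(1-2\beta)_+$ gives the upper bound. Under the last assumption, the choice $h=\frac12-\beta$, $s=2\sqrt{1-2\beta}$ shows that $\sqrt{1-2\beta}$ is feasible. Conditions (F1) and (F2) exclude smaller values. ∎

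## Appendix B. Proof of the lower bounds

Fix $\vartheta=(1-\gamma)^2/16$. Suppose that two priors give probability $1-o(1)$ to the null and to the alternative at distance $\rho$, respectively. If the resulting laws of $Y$ are within $2\sqrt\vartheta+o(1)$ in total variation, then every test has risk above $\gamma$ for large $n$, and $\rho_\gamma^*\ge\rho$. We pass to subsequences freely.

### Step 1: Duality

**Lemma 3.** *Let $N,\kappa>0$, $0<\omega\le d$ and $0<t<R$. At least one of the following holds.*

**(P)** *There are positive measures $\nu_0,\nu_1$ on $[-R,R]$, of masses $\kappa$ and $\kappa+d$, with $\nu_1((-t,t))\le\omega$, and functions $r_0,r_1$ of integral zero, such that, with $W=(\nu_0+\nu_1)*\phi$,*
$$(\nu_1-\nu_0)*\phi-d\phi=r_0+r_1,\qquad\int\frac{r_0^2}{N\phi}+\int\frac{r_1^2}{W}\le4\vartheta .$$

**(S)** *There is a bounded even statistic whose mean function satisfies $g(0)=0$ and $g\ge1$ on $[t,R]$, and for which, on $[-R,R]$,*
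$$1-\frac d\omega\le g\le1+\frac d\kappa,\qquad V(0)\le\frac{d^2}{\vartheta N},\qquad V\le\frac d\vartheta\Big(|g-1|+\frac d{\kappa\vee\omega}\Big).\tag{5}$$

*Proof.* The pairs $\nu=(\nu_0,\nu_1)$ with the stated mass and support constraints form a weakly compact convex set. For bounded $f$ with $\int f\phi=0$, and $h\in\mathbb R$, put
$$\Psi(\nu;f,h)=\int g\,\mathrm d(\nu_1-\nu_0)-N\int f^2\phi-\int(f-h)^2W .$$
This is affine and continuous in $\nu$, and concave in $(f,h)$. By the minimax theorem [12], $\min_\nu\sup_{f,h}\Psi=\sup_{f,h}\min_\nu\Psi$.

Suppose that the common value is at most $\vartheta$, and take a minimizing $\nu$. Optimizing over scalar multiples of $(f,h)$ gives, for every bounded $f$,
$$\Big(\int f\,[(\nu_1-\nu_0)*\phi-d\phi]\Big)^2\le4\vartheta\Big(\min_{h}\int(f-h)^2N\phi+\min_h\int(f-h)^2W\Big).$$
Apply the Hahn–Banach and Riesz theorems in $(L^2(N\phi)/\mathbb R)\oplus(L^2(W)/\mathbb R)$. This gives (P).

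Otherwise $\min_\nu\Psi\ge\vartheta$ for some $(f,h)$. By concavity and symmetry we may take $f$ even. Let $\mu$ be the minimum of $g-V$ on $[t,R]$, attained at $x_1$. For arbitrary $x_0,x_2\in[-R,R]$, take $\nu_0=\kappa\delta_{x_0}$ and $\nu_1=(\kappa+d-\omega)\delta_{x_1}+\omega\delta_{x_2}$. Since $\int(f-h)^2W\ge\int V\,\mathrm d(\nu_0+\nu_1)$, we obtain
$$d\cdot\mu\ \ge\ \vartheta+\omega\max_{[-R,R]}(\mu-g+V)+\kappa\max_{[-R,R]}(g-\mu+V)+NV(0).$$
Both maxima are nonnegative, as one sees at $x_1$. Hence $\mu\ge\vartheta/d$, and each term on the right is at most $d\cdot\mu$. The statistic $f/\mu$ satisfies (S). ∎

### Step 2: From (P) to indistinguishable priors

Let $n'\ge N+\kappa+d$ be an integer. A measure $\nu$ of mass $|\nu|\le n'$ defines a prior $\Pi_\nu$ on $\mathbb R^{n'}$. Each coordinate is independently *marked* with probability $|\nu|/n'$. Marked coordinates are drawn from $\nu/|\nu|$, and the others are zero. Let $M$ be the number of marks.

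Under (P), the densities $p_j$ of one observation under $\Pi_{\nu_j}$ satisfy $n'(p_1-p_0)=r_0+r_1$ and $n'(p_0+p_1)\ge N\phi+W$. Hence $n'\int(\sqrt{p_1}-\sqrt{p_0})^2\le4\vartheta$, and
$$\|p_0^{\otimes n'}-p_1^{\otimes n'}\|_{TV}\le2\sqrt\vartheta .\tag{6}$$
For small $\Delta$ we must also keep track of $M$.

**Lemma 4.** *Assume (P) with $d=\ell\Delta\le N/2$. Put $\varepsilon=1/\ell$ and $\nu_0'=(1-\varepsilon)\nu_1+\varepsilon\nu_0$. The law of $(Y,M)$ under $\Pi_{\nu_0'}$ and that of $(Y,M-\Delta)$ under $\Pi_{\nu_1}$ are within $o(1)$ in total variation.*

*Proof.* We describe the law of one observation and its mark by its two sub-densities (unmarked, marked), multiplied by $n'$. Under $\Pi_{\nu_1}$ these are $p=(n'-\kappa-d)\phi\ge N\phi$ and $q=\nu_1*\phi$. Define
$$s=d\phi+r_0=(\nu_1-\nu_0)*\phi-r_1,\qquad E=\{|r_0|\le N\phi/2,\ |r_1|\le W\},\qquad\tilde s=s\mathbf 1_E .$$
Then $|\tilde s|\le p$ and $\tilde s\le2q$. Off $E$ we have $|s|\le4r_0^2/(N\phi)+2r_1^2/W$. So $\int_{E^c}|s|\le16\vartheta$ and $\int\tilde s=d+O(1)$.

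Introduce the intermediate law with sub-densities $(p+\varepsilon\tilde s,\ q-\varepsilon\tilde s)$. These differ from the sub-densities under $\Pi_{\nu_0'}$ by $\varepsilon(r_0-s\mathbf 1_{E^c},\ r_1+s\mathbf 1_{E^c})$. The sub-densities under $\Pi_{\nu_0'}$ are at least $(N\phi,\varepsilon W)$. We use the inequality
$$(\sqrt{h+h_1+h_2}-\sqrt h)^2\le4h_1^2/h+2|h_2|.$$
It shows that the squared Hellinger distance between the two marked samples is $O(\varepsilon)$. It therefore suffices to compare the intermediate law with $\Pi_{\nu_1}$.

These two laws give $Y$ the same distribution. Given $Y$, the marks are independent, with probabilities $\pi_*(Y_i)$ and $\pi_1(Y_i)$ respectively, where $\pi_*=(q-\varepsilon\tilde s)/(p+q)$ and $\pi_1=q/(p+q)$. Put
$$v=\int\frac{pq}{p+q}\ \ge\ \frac14\int\tilde s_+\ \ge\ \frac18\int|\tilde s|\ \longrightarrow\ \infty .$$
We have $\mathbb E\sum_i|\pi_1-\pi_*|(Y_i)=\varepsilon\int|\tilde s|=o(v)$. By the Chebyshev and Markov inequalities, both conditional variances of $M$ equal $v(1+o_P(1))$. The difference of the conditional means has expectation $\varepsilon\int\tilde s=\Delta+o(1)$ and variance $o(v)$.

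A sum of independent Bernoulli variables with variance $v'$ is within $C/\sqrt{v'}$, in total variation, of the discretized normal law with the same mean and variance [8, Theorem 7.1]. Applying this conditionally on $Y$ finishes the proof. ∎

### Step 3: The bulk regime

We may assume that $b_n\to b\in[0,\infty]$, and we write $\tau=\tau(b)$. The distance $\rho^*_\gamma$ is nondecreasing in $\Delta$, and $j\operatorname{arsinh}^2(j^{-1/2})\to1$ as $j\to\infty$. So the case $\Delta/k\to\infty$ follows from the cases $\Delta=jk$ with $j$ fixed. Assume therefore that $\Delta=O(k)$, so that $\Delta=ke^{o(L)}$.

Fix $\varepsilon>0$ and apply Lemma 3 with
$$\omega=\Delta/L,\quad\kappa=k-\omega,\quad d=\Delta,\quad N=n-\kappa-d,\quad R=L,\quad t=\frac{a}{(\tau+4\varepsilon)\sqrt L},$$
where $a=2\operatorname{arsinh}\sqrt{\kappa/d}=o(L)$. We have $N=ne^{-o(L)}$. This is clear if $k+\Delta\le n/2$, and follows from $N\ge\omega$ otherwise.

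Suppose that (P) holds, and take $n'=n$. Since $\omega\gg\sqrt{k+\Delta}$, the prior $\Pi_{\nu_0}$ concentrates on $\mathbb B_0[k]$. The prior $\Pi_{\nu_1}$ concentrates on vectors of $\mathbb B_0[k+\Delta]$ with at least $k+\Delta-3\omega$ coordinates of size at least $t$. Then (6) gives $\rho_\gamma^{*2}\ge(1-o(1))\Delta t^2$, and we let $\varepsilon\to0$. It remains to exclude (S) for large $n$.

Assume (S) along a subsequence, and put $h=1+2\kappa(1-g)/d$. Then
$$h(0)=\cosh a,\qquad|h|\le1\text{ on }[t,L],\qquad|h|\le e^{o(L)}\text{ on }[-L,L].$$
By (5), $V(0)\le e^{L+o(L)}$, and $V\le ke^{o(L)}=e^{(1+b_n^2)L+o(L)}$ on $[-L,L]$. Apply (3) at $\xi=0$ and at the real part of the argument. This gives, locally uniformly,
$$u_n(z):=L^{-1}\log|h(\sqrt Lz)|\le Q_b(z)+o(1).$$
By (S1) and (S2), a subsequence of $u_n$ converges to a competitor in the definition of $U_b$. Lemma 2 and (S1) then provide $r\in(0,1)$ such that
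$$|h(z)|\le\exp\big((\tau+\varepsilon)\sqrt L\,|y|+o(L)\big)\qquad\text{for }|z|\le3r\sqrt L .\tag{7}$$

We finish with a local form of the zero-counting argument of Duffin and Schaeffer [11]. Let $\Lambda=(\tau+3\varepsilon)\sqrt L$, and choose an integer $j$ such that $s=j\pi/\Lambda\sim r\sqrt L$. Since $h$ is even,
$$P(w)=e^{-\varepsilon w^2}h\big(\sqrt{w^2+t^2}\big)$$
is entire. It is real with $|P|\le1$ on $[-s,s]$, and $P(it)\ge\cosh a>\cosh\Lambda t$.

Consider the boundary of the square $|\operatorname{Re}w|,|\operatorname{Im}w|\le s$. There we have $-\operatorname{Re}w^2\le2s|\operatorname{Im}w|-s^2$ and $|\operatorname{Im}\sqrt{w^2+t^2}|\le|\operatorname{Im}w|$. As $t=o(\sqrt L)$, the bound (7) applies and gives
$$|P(w)|\le e^{-\varepsilon s^2+o(L)}e^{\Lambda|\operatorname{Im}w|}<\tfrac13e^{\Lambda|\operatorname{Im}w|}\le|\cos\Lambda w| .$$
Put $\mu=\cosh(\Lambda t)/P(it)\in(0,1)$. By Rouché's theorem, $\cos\Lambda w-\mu P(w)$ has exactly $2j$ zeros in the square. But it alternates in sign at the $2j+1$ multiples of $\pi/\Lambda$ in $[-s,s]$, and it also vanishes at $it$. This contradiction excludes (S).

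### Step 4: The tail regime

Fix $0<a<A(\alpha,\beta)$. Apply Lemma 3 with
$$n'=n-k,\quad N=n'/2,\quad\kappa=(k\wedge n')/4,\quad\omega=\Delta/\ell,\quad t=a\sqrt\ell,\quad R=\ell .$$
Take $d=\Delta-\omega$ if $\beta>\alpha/2$, and $d=\ell\Delta$ otherwise. Then $\kappa=n^{\alpha+o(1)}$, both $d$ and $\omega$ are $n^{\beta+o(1)}$, and $d=o(n')$.

**Exclusion of (S) when $\beta=0$.** Integrate the inequality $1\le g(t)^2\le2f^2+2(f-g(t))^2$ against $N\phi\wedge\kappa\phi(\cdot-t)$. By (5),
$$\int N\phi\wedge\kappa\phi(\cdot-t)\le2NV(0)+2\kappa V(t)\le n^{o(1)} .$$
Since $a<\sqrt2(1+\sqrt\alpha)$, a unit interval around $t/(1+\sqrt\alpha)$ already contributes $n^c$ to the left side. This is a contradiction.

**Exclusion of (S) when $\beta>0$.** Put $u_n(z)=\ell^{-1}\log|g'(\sqrt\ell z)|$. By (3) and (5), $u_n$ satisfies (F2) up to $o(1)$ on compact sets. Since $g(0)=0$ and $g(t)\ge1$, we have $\max_{[0,a]}u_n\ge-o(1)$. By (S1), a subsequence converges to a symmetric subharmonic $u$ that satisfies (F2) and has $\mu:=\max_{[0,a]}u\ge0$.

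The functions $\ell^{-1}\log|g(\sqrt\ell z)-1|$ are locally uniformly bounded above, and are at most $\beta-\alpha+o(1)$ on $[a,\sqrt\ell]$. Given $x>a$ and $\varepsilon>0$, (S2) bounds them by $\beta-\alpha+\varepsilon$ on a fixed disc around $x$. Cauchy's estimate then gives $u(x)\le\beta-\alpha+\varepsilon$. Thus $u\le\beta-\alpha$ on $(a,\infty)$, and also at $a$ by (S3).

Fix $\xi\ge0$. We claim that
$$|g(\xi\sqrt\ell)-1|+d/(\kappa\vee\omega)\le n^{m_u(\xi)+o(1)} .$$
If $\beta\le\alpha$ and $\xi\ge a$, this is part of (S). If $\beta\le\alpha$ and $\xi<a$, integrate $g'$ from $\xi\sqrt\ell$ to $t$ and use (S1). If $\beta>\alpha$, integrate $g'$ from $0$ and use (S1).

Inserting the claim into (5) and (3) shows that $u$ satisfies (F3). Since $m_{u-\mu}\ge m_u-\mu$, the function $u-\mu$ satisfies (F1)–(F3). So $a$ is feasible, a contradiction.

**The priors.** Hence (P) holds for large $n$. On the first $n'$ coordinates we use the priors of Step 2. Among the last $k$ coordinates, we set $j$ equal to $t$ and the rest to zero.

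If $\beta>\alpha/2$, use $\Pi_{\nu_0}$ and $\Pi_{\nu_1}$, with $j=\lfloor k-\kappa-\ell\sqrt k\rfloor$ in both cases. The counts fluctuate by $O_P(\sqrt k)$ under the first prior and by $O_P(\sqrt{k+\Delta})=o_P(\omega)$ under the second. The laws of $Y$ are close by (6).

If $\beta\le\alpha/2$, use $\Pi_{\nu_0'}$ with $j=k-M$, and $\Pi_{\nu_1}$ with $j=k-(M-\Delta)$. In both cases $M=\kappa(1+o_P(1))$, so $0\le j\le k$ with probability tending to one; otherwise truncate $j$. The laws of $Y$ are close by Lemma 4. Under the second prior, the expected number of marked coordinates in $(-t,t)$ is at most $\omega=o(\Delta)$.

In either case the first prior concentrates on $\mathbb B_0[k]$. The second concentrates on vectors of $\mathbb B_0[k+\Delta]$ with $k+\Delta-o(\Delta)$ coordinates of size at least $t$. Hence $\rho_\gamma^{*2}\ge(1-o(1))a^2\Delta\ell$, and we let $a\uparrow A(\alpha,\beta)$.

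### Step 5: The dense regime

Fix $r>0$ and let $t^2=2r\sqrt{2n}/\Delta\to0$. Draw the $\theta_i$ independently, equal to each of $\pm t$ with probability $\Delta/(4n)$, and zero otherwise. With probability tending to one, $\theta\in\mathbb B_0[k+\Delta]$ and $D^2(\theta)=(1+o(1))r\sqrt{2n}$.

The likelihood ratio of one observation against $\theta=0$ is $1+\zeta_i$, where $\zeta_i=\frac{\Delta}{2n}(e^{-t^2/2}\cosh tY_i-1)$. We have $\sqrt n\,\zeta_i\to r(Y_i^2-1)/\sqrt2$ in $L^2$. The log-likelihood ratio therefore converges under $\mathbb P_0$ to $\mathcal N(-r^2/2,r^2)$, and the smallest sum of errors tends to $2\bar\Phi(r/2)$. This exceeds $\gamma$ when $r<2z_{\gamma/2}$. Theorem 1 is proved. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Proposition 2

Fix a finite $b\le\lim b_n$ and numbers $0<\lambda<\mu<1$. Put $\Lambda=\lambda\tau(b)\sqrt L$. By Proposition 1, we can choose them so that the limit of $\Lambda/(\tau(b_n)\sqrt L)$ is as close to one as we wish.

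**Lemma 5.** *There is $c>0$ such that, for large $n$ and every $a>0$, there is an even entire function $g_a$, real on $\mathbb R$, with $g_a(0)=0$ and*
$$|g_a(z)|\le2\exp\big(\mu LQ_b(z/\sqrt L)\big),\tag{8}$$
$$\tanh^2\Big(\frac a2\Big)\Big(\frac{\Lambda^2x^2}{a^2}\wedge1\Big)-e^{-cL}(x^2\wedge1)\ \le\ g_a(x)\ \le\ 1+e^{-cL}\qquad(x\in\mathbb R).\tag{9}$$

*Proof.* Let $C_a(w)=\cos\sqrt{w^2-a^2}\,/(1+\cosh a)$. Since $|\operatorname{Im}\sqrt{w^2-a^2}|\le|\operatorname{Im}w|+a$, we have $|C_a(w)|\le e^{|\operatorname{Im}w|}$. On the strip of Lemma 2, define
$$E(z)=e^{-z^2}C_a(\lambda LH_b(z)),\qquad\text{so that}\quad|E|\le Ce^{-x^2}e^{\lambda LU_b}.$$

Let $\chi(y)$ be an even smooth cutoff, supported in $|y|<\eta$ and equal to $1$ for $|y|\le\eta/2$. Fix $\mu'\in(\lambda,\mu)$. On the support of $\bar\partial\chi$ we have $U_b\ge\eta/2$. So (S4) gives $J$ with $\bar\partial J=E\,\bar\partial\chi$ and
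$$\int|J|^2e^{-2\mu'LU_b}(1+|z|^2)^{-2}\le Ce^{-(\mu'-\lambda)\eta L}.$$
The function $F=\chi E-J$ is entire. Averaging over the symmetries, we may take it even and real on $\mathbb R$.

On a disc of radius $1/(L(1+|z|))$ around $z$, the function $LQ_b$ varies by $O(1)$. The mean value inequality gives $|F|\le CL(1+|z|)^3e^{\mu'LQ_b}$. Since $Q_b\ge(1+y^2)/2$, it follows that $|e^{-z^2}F|\le e^{\mu LQ_b}$ for large $n$. Hence (8) holds for
$$g_a(\sqrt Lz)=F(0)-e^{-z^2}F(z).$$

The function $J$ is holomorphic near $\mathbb R$, and $LU_b=O(1)$ for $|y|\le2/L$. The mean value inequality gives $|e^{-z^2}J|\le e^{-c'L}$ for $|y|\le1/L$. Since $J$ is even, Cauchy's estimate shows that its contribution to $g_a(x)$ is at most $e^{-cL}(x^2\wedge1)$ in absolute value.

The remaining part of $g_a(x)$ is
$$\frac{\cosh a-e^{-2x^2/L}\cos\sqrt{w^2-a^2}}{1+\cosh a},\qquad w=\lambda LH_b(x/\sqrt L).$$
It is at most $1$. By Lemma 2, $|w|\ge\Lambda|x|$. By convexity of $s\mapsto\cosh\sqrt s$,
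$$e^{-2x^2/L}\cos\sqrt{w^2-a^2}\le\cosh\sqrt{(a^2-w^2)_+}\le\cosh a-(\cosh a-1)\Big(\frac{w^2}{a^2}\wedge1\Big).$$
This proves (9). No constant depends on $a$. ∎

Let $f_a$ be the statistic with mean function $g_a$, given by Lemma 1. By (4) and (8), its variance function is at most $Ce^{\mu L}$ on any fixed bounded interval, and at most $Ce^{\mu(1+b^2)L}$ everywhere.

A moderate vector has at most $2k$ coordinates outside a fixed interval, and all null vectors are moderate. Recall that $ne^L=k^2$ and $e^{(1+b_n^2)L}=k$. After decreasing $c$, and taking $c\le1$, we obtain for all moderate $\theta$
$$\operatorname{Var}_\theta\sum_if_a(Y_i)\le k^2e^{-3cL}.\tag{10}$$
The test rejects if $\sum_if_a(Y_i)>k+2ke^{-cL}$ for some $a$ in the grid $\mathcal A=\{j/L^2:1\le j\le L^4\}$.

**Level of the test.** By (9), (10) and Chebyshev's inequality, the level is at most $L^4e^{-cL}\to0$.

**Power of the test.** Let $\theta\in\mathbb B_0[k+\Delta]$ be moderate. The power is at least $1-e^{-cL}$ unless
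$$\sum_ig_a(\theta_i)\le k+3ke^{-cL}\qquad\text{for all }a\in\mathcal A .\tag{11}$$
Put $a_*=2\operatorname{arsinh}\sqrt{k/\Delta}$. It suffices to show that (11) implies $\Lambda^2D^2(\theta)\le(1+o(1))\Delta a_*^2$. Note that
$$\Delta a_*^2=\frac{k\,a_*^2}{\sinh^2(a_*/2)}\ge ke^{-o(L)}.$$

Let $q=\lceil ke^{-cL}\rceil$. By (2), the coordinates of ranks $k+1,\dots,k+q$ contribute $O(qL^2)=o(\Delta a_*^2)$ to $\Lambda^2D^2(\theta)$. Put
$$t=\Lambda|\theta_{(k+q)}|\le CL,\qquad X=\Lambda^2\sum_{i>k+q}\theta_{(i)}^2 .$$
From (9) and (11), for all $a\in\mathcal A$,
$$\tanh^2\Big(\frac a2\Big)\sum_i\Big(\frac{\Lambda^2\theta_i^2}{a^2}\wedge1\Big)\le k+e^{-cL}(5k+X).\tag{12}$$

*Case 1: $t\le a_*$.* At most $\Delta$ terms of $X$ are non-zero, so $X\le\Delta a_*^2$.

*Case 2: $a_*<t\le1/L$.* Take $a\in\mathcal A\cap[1/L,2/L]$. The left side of (12) is at least $(\frac14-o(1))X$. Hence $X\le(4+o(1))k=(1+o(1))\Delta a_*^2$.

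*Case 3: $t>a_*\vee1/L$.* Take the largest $a\in\mathcal A$ with $a\le t$. The sum in (12) is at least $k+X/t^2$. Also $t\coth(a/2)\le CL$ and $\sinh(a/2)\sim\sinh(t/2)$. Therefore
$$X\le(1+o(1))\frac{kt^2}{\sinh^2(t/2)}+CL^2e^{-cL}(k+X).$$
Since $t/\sinh(t/2)$ is decreasing, $X\le(1+o(1))\Delta a_*^2$. ∎

### C.2 Proof of Proposition 3

If $\beta=0$, reject when more than $k$ observations exceed $(1+\varepsilon)\sqrt{2\ell}$ in absolute value. Every alternative under consideration has $|\theta_{(k+1)}|\ge t\sqrt\ell$. For small $\varepsilon$, a union bound shows that both errors vanish, whatever $\Delta$ is.

Assume now that $\beta>0$. Choose a feasible $a$, with function $u$, and $\lambda>1$ such that $t_0:=\lambda^2a<t$. Write $m(\xi)=m_u(\xi/\lambda)$. We first make the constraints strict, and then build an entire function from $u$.

#### Step 1: Dilation

The function $m$ is even, bounded, and monotone on $[0,\infty)$. It is continuous, by upper semicontinuity of $u$ and (S3). Hence it is uniformly continuous. We claim that, for some $c\in(0,1/8)$,
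$$2u(z/\lambda)\le\beta+m(\xi)-4c+(1-4c)|z-\xi|^2\qquad(z\in\mathbb C,\ \xi\in\mathbb R).\tag{13}$$

On $\mathbb R$ we have $u(\cdot/\lambda)\le m\le\beta-(\alpha\wedge\beta)$. By (F3), $u$ is bounded above on $\{|y|\le1\}$. By (S2) and uniform continuity, there is $\delta_0>0$ such that $u(z/\lambda)\le m(\xi)+(\alpha\wedge\beta)/4$ whenever $|z-\xi|\le\delta_0$. This gives (13) for such $z$. For $|z-\xi|>\delta_0$, it follows from (F3), whose last term has become $\lambda^{-2}|z-\xi|^2$.

Fix $R\ge\lambda a$ such that $m$ varies by at most $c/3$ on $[R,\infty)$.

#### Step 2: Translation and damping

For small $\eta>0$ put $s=\eta\lambda a$, and define
$$v_0(z)=u(w/\lambda)+\eta\operatorname{Re}[w(\lambda a-w)]\quad\text{with }w=z-s,\qquad v(z)=v_0(z)\vee v_0(-z).$$
We take $\eta$ so small that $\lambda a+s<t_0$, $\lambda^{-2}+2\eta<1$, $\eta R^2\le c/3$, and $m$ varies by at most $c/3$ on intervals of length $s$.

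The function $v$ is subharmonic and symmetric in both axes. By (F1), $v<\beta-\alpha$ on $[t_0,\infty)$. By (F2),
$$2v_0(z)\le2\beta-1+|z|^2-s^2-(1-\lambda^{-2}-2\eta)|w|^2 .$$
The harmonic term in $2v_0$ is at most $C\eta-\eta|z|^2+3\eta y^2$. So, for small $\eta$, (13) gives
$$2v(z)\le\beta+m(\xi)-3c+(1-3c)|z-\xi|^2-\eta|z|^2 .$$

Write $v^\delta(z)=\max_{|z'-z|\le\delta}v(z')$, which is again subharmonic. For sufficiently small $\delta\in(0,s/2)$ and $c_1>0$, the bounds above imply
$$2v^{2\delta}(z)\le2\beta-1+|z|^2-c_1(1+|z|^2),\tag{14}$$
$$2v^{2\delta}(z)\le\beta+m(\xi)-2c+(1-2c)|z-\xi|^2-c_1|z|^2,\tag{15}$$
$$v^{2\delta}(x)\le\beta-\alpha-c_1(1+x^2)\qquad(x\ge t_0).\tag{16}$$
For (16), use the term $-\eta|z|^2$ for large $x$, and upper semicontinuity on the remaining compact interval.

#### Step 3: Construction of the statistic

We use Demailly's approximation by Bergman kernels [9]. Let $K$ be the reproducing kernel of the space of entire functions with squared norm $\int|F|^2n^{-v^\delta}(1+|z|^2)^{-2}$. The function $z\mapsto K(z,\bar z)$ is entire and even. By (S5), and by Cauchy–Schwarz with the mean value inequality,
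$$K(x,x)\ge C^{-1}(1+x^2)^{-2}n^{v^\delta(x)},\qquad|K(z,\bar z)|\le C(1+|z|^2)^2n^{v^{2\delta}(z)} .$$
Define
$$G(z)=\int_0^z\zeta K(\zeta,\bar\zeta)\,\mathrm d\zeta,\qquad g(z)=G(z/\sqrt\ell)/G(t_0).$$
The function $G$ is even, and nondecreasing on $[0,\infty)$. For $\xi'\in[0,R]$, integration over $[\xi'+s-\delta,\xi'+s]$ gives
$$G(\xi'+s)-G(\xi')\ge C^{-1}n^{u(\xi'/\lambda)+\eta\xi'(\lambda a-\xi')}.\tag{17}$$
In particular $G(t_0)\ge C^{-1}$, by (F1). We claim that, for all $\xi\ge0$,
$$|G(\xi)-G(t_0)|+G(t_0)n^{-(\alpha-\beta)_+}\ge C^{-1}n^{m(\xi)-c}.\tag{18}$$

Suppose first that $\beta\le\alpha$. If $m(\xi)=\beta-\alpha$, the second term suffices. Otherwise $m(\xi)=u(\xi'/\lambda)$ for some $\xi'\in[\xi,\lambda a]$. Since $[\xi',\xi'+s]\subset[\xi,t_0]$, (17) applies.

Suppose next that $\beta>\alpha$. The left side of (18) is at least $G(\xi)\vee G(t_0)$. The point $\xi''=(\xi-s)_+\wedge R$ has $m(\xi'')\ge m(\xi)-c/3$. If $m(\xi'')=0$, the term $G(t_0)$ suffices. Otherwise $m(\xi'')=u(\xi'/\lambda)$ with $0<\xi'\le\xi''$, and (17) gives $G(\xi)\ge C^{-1}n^{m(\xi)-2c/3}$. This proves (18).

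By (15) with $\xi=x$, the function $g$ satisfies the growth condition of Lemma 1. It is therefore the mean function of a statistic $f$, and (4) gives
$$V(\xi\sqrt\ell)\le\frac1{\pi G(t_0)^2}\int|G'(z)|^2n^{-|z-\xi|^2}.$$
Combining this with (14)–(16) and (18), we find $c_0\in(0,\beta)$ such that, for large $n$, on the real line,
$$0\le g\le1+n^{\beta-\alpha-c_0},\qquad V(0)\le n^{2\beta-1-c_0},\qquad V\le n^{\beta-c_0}\big(|g-1|+n^{-(\alpha-\beta)_+}\big).\tag{19}$$
Moreover $g(0)=0$, and $g(x)\ge1$ for $|x|\ge t_0\sqrt\ell$.

Let $q=\lceil n^{\beta-c_0/4}\rceil$ and $I=(\beta-c_0/4,\beta+c_0/4)$. The test rejects when $\sum_if(Y_i)\ge k+q/2$.

**Level of the test.** Let $S$ be a set of $k$ indices containing the support of $\theta$, and put $X=\sum_{i\in S}(1-g(\theta_i))_+$. By (19), the mean of the statistic is at most $k+q/4-X$. Its variance is at most
$$n^{2\beta-c_0}+n^{\beta-c_0}\big(X+n^{\beta+o(1)}\big)=o\big((q+X)^2\big).$$
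Chebyshev's inequality shows that the level tends to zero.

**Power of the test.** We have $q=o(\Delta)$. If a moderate $\theta\in\mathbb B_0[k+\Delta]$ has $|\theta_{(k+q)}|<t_0\sqrt\ell$, then (2) gives $D^2(\theta)\le Cq\ell+\Delta t_0^2\ell<t^2\Delta\ell$. So every alternative under consideration has $k+q$ coordinates at which $g\ge1$.

Put $X=\sum_i(g(\theta_i)-1)_+$. The mean of the statistic is at least $k+q+X$. At most $\Delta$ non-zero coordinates have $g<1$. By (19), the variance is at most
$$n^{2\beta-c_0}+n^{\beta-c_0}\big(X+2\Delta+n^{\beta+o(1)}\big)=o\big((q+X)^2\big).$$
Hence the power tends to one uniformly. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

**Bulk and tail regimes.** Combine the test of Proposition 2 or 3 with $T^{HC}$ at $\epsilon=\gamma/3$, passing to a subsequence on which $b_n$ converges when needed. For any fixed $\varepsilon>0$, this gives risk at most $2\gamma/3+o(1)$ at squared distance $(1+\varepsilon)\psi^2$. Theorem 1 gives the matching lower bound.

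**Dense regime.** Fix $r>2z_{\gamma/2}$ and a small $\epsilon$. Let $\theta$ be moderate with $D^2(\theta)\ge r\sqrt{2n}$. Apply (1) and (2) with $q$ a small multiple of $\sqrt n$. This gives a constant $R$ such that $\sum_i(\theta_i^2\wedge R^2)\ge(1-\epsilon)r\sqrt{2n}$.

Take $f(x)=(x^2\wedge M)-\mathbb E(Z^2\wedge M)$. Its mean function is bounded, even, and nondecreasing in $|x|$. As $M\to\infty$, $g''\to2$ locally uniformly. So $g(x)\ge(1-\epsilon)(x^2\wedge R^2)$ for a large fixed $M$. Also $V$ is smooth, even and bounded, with $V(0)\le2$, so that $V\le2+Cg$.

The statistic $\sum_if(Y_i)$ has mean $X=\sum_ig(\theta_i)$ and variance at most $2n+CX$. Under the null, $X=O(k)=o(\sqrt n)$. Under the alternatives above, $X\ge(1-\epsilon)^2r\sqrt{2n}$.

Reject when the statistic exceeds $r\sqrt{2n}/2$ or when $T^{HC}$ rejects. Apply the central limit theorem for bounded summands, or Chebyshev's inequality if the variance stays bounded. The risk is at most $2\bar\Phi(r/2)+O(\epsilon)+o(1)$, which is below $\gamma$ for small $\epsilon$. Theorem 2 follows. ∎

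**Proof of Corollary 1.** Here $L\to\infty$ and $b_n$ converges. For each rational $t$, cover $\{\beta\in[0,\alpha):A(\alpha,\beta)<t\}$ by countably many of the neighbourhoods in Proposition 3, and collect the corresponding tests. Add the tests of Proposition 2 with $\varepsilon=1,\frac12,\frac13,\dots$.

This is a countable list of sequences of tests, each of level $o(1)$. Choose $j_n\to\infty$ so slowly that the levels of the first $j_n$ tests sum to $o(1)$. Let $T_n$ reject when one of these rejects, or when $T^{HC}$ with $\epsilon=\gamma/3$ rejects.

Every sequence $\Delta$ has a subsequence along which $\log\Delta/\log n$ tends to some $\beta$. This subsequence is in the tail regime if $\beta<\alpha$, and in the bulk regime otherwise. In both cases $\rho_\gamma(T_n;k,\Delta)\le(1+o(1))\psi$ along it. Apply this, together with Theorem 1, to a sequence $\Delta$ that maximizes the ratio in the corollary. ∎
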